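# Canonical Grammars for All Context-Free Languages and Their Strong Learnability

Claude

*Autonomous unpublished manuscript*

## Abstract

A strong learner must recover a grammar up to isomorphism from its strings, so it needs a canonical grammar for each target language. Clark (2015) built such grammars from certain primes of the syntactic concept lattice, under several finiteness hypotheses, and left their learnability open. We remove the hypotheses: every context-free language has a canonical grammar over its concept lattice that is identifiable in the limit from positive data and membership queries. A second construction is learnable with polynomial update time on a hierarchy of classes whose first level properly contains Clark's class. We also show that a change of grammars is unavoidable, because no algorithm strongly learns the original ones.

## 1 Introduction

This paper asks which context-free languages can be given a tree structure that is determined by their strings and can be learned from them. The main theorem of (Clark, 2015) assigns a grammar $\mathcal G_{\rm MJ}(L)$ to each language in a class $\mathfrak L_{\rm MJ}$ and proves that it generates $L$. The nonterminals are the prime closed sets definable both by one string and by one context. The theorem assumes that these primes are finite in number, cover the letters, and have finitely many maximal productions. These assumptions exclude even some finite languages. That paper gives no learner, and singles out the problem of making only finitely many errors in selecting the primes.

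An arbitrary canonical choice is easy: take the first correct grammar in an enumeration (Gold, 1967). We ask for more. Nonterminals should be distinct closed sets, composite categories and dominated productions should be eliminated, and the result should respect renaming of letters and reversal of strings.

Our approach is to select a finite part of the lattice first, and to apply primality and maximality relative to that part. This gives three results.

- Every context-free language has a canonical grammar of this kind, and a single algorithm strongly learns all of these grammars (Theorems 1 and 2).
- If the language can be generated from closed sets with finite distributional descriptions, it has a canonical grammar that is strongly learnable with polynomial update time (Theorem 3). The defining strings and contexts need not determine the same set, which addresses another question left by Clark (2015).
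- No algorithm strongly learns $\mathcal G_{\rm MJ}$, even when it is handed a grammar for the language (Theorem 4).

Sections 2 and 3 fix notation and the learning model. Section 4 develops relative primes and recovers Clark's theorem as a special case. Sections 5 and 6 define the canonical grammars, Section 7 gives the learners, and Section 8 proves the negative result. Examples and a comparison with earlier work follow.

## 2 Preliminaries

### 2.1 Strings, Contexts and Closed Sets

Let $L\subseteq\Sigma^*$, where $\Sigma$ is finite, and call the members of $L$ *sentences*. We write $\lambda$ for the empty string and ignore the trivial languages $\emptyset$ and $\{\lambda\}$. A context $u\Box v$ has length $|uv|$. It *accepts* $w$ if $u\Box v\odot w=uwv$ belongs to $L$.

For a set $K$ of strings, $K^\triangleright$ is the set of contexts accepting all of $K$. For a set $C$ of contexts, $C^\triangleleft$ is the set of strings accepted by all of $C$. Sets of the form $C^\triangleleft$ are *closed*, and they form the syntactic concept lattice. The least closed superset of $K$ is $K^{\triangleright\triangleleft}$; we omit braces around singletons. Note that $L=\Box^\triangleleft$. We repeatedly use the following standard fact.

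**Lemma 1.** *If $X$ is closed and $K_1\cdots K_n\subseteq X$, then $K_1^{\triangleright\triangleleft}\cdots K_n^{\triangleright\triangleleft}\subseteq X$.*

*Proof.* A context of $X$, together with strings from all factors except $K_i$, forms a context accepting $K_i$. It therefore accepts $K_i^{\triangleright\triangleleft}$. Replace the factors one at a time. □

### 2.2 Grammars

In a context-free grammar (CFG) with start symbol $S$, we write $\ell(\alpha)$ for the set of terminal strings derivable from $\alpha$. An *interpretation* $I$ assigns a closed set to each nonterminal, and $\{a\}$ to each letter $a$. A production $N\to x_1\dots x_n$ is *correct* if $I(x_1)\cdots I(x_n)\subseteq I(N)$. If all productions are correct, then $\ell(N)\subseteq I(N)$. By Lemma 1, the interpretation $I(N)=\ell(N)^{\triangleright\triangleleft}$ always makes all productions correct (Clark, 2013a).

When the nonterminals are themselves closed sets, each is interpreted as itself, and a separate start symbol $S$ is interpreted as $L$. For a sequence $\alpha$ of closed sets, $\bar\alpha$ denotes their concatenation, which we call the *product* of $\alpha$.

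### 2.3 The Class $\mathfrak L_{\rm MJ}$

The following definitions are from (Clark, 2015). A closed set $X$ is *composite* if $X=Y\cdot Z$ for closed sets $Y,Z$ different from $X$, and *prime* otherwise. It is JSI if $X=w^{\triangleright\triangleleft}$ for one string $w$, and MSI if $X=\chi^\triangleleft$ for one context $\chi$. Let $V$ consist of the MSI-JSI-primes other than $\lambda^{\triangleright\triangleleft}$, and put

$$\Gamma(X)=\{\alpha\in V^+\mid\bar\alpha\subsetneq X\},\qquad \Delta(L)=\{\alpha\in V^+\mid\bar\alpha\subseteq L\}.$$

Sequences are preordered by inclusion of products. A set of sequences is *finitely Noetherian* if it has finitely many maximal members and every member lies below one of them. The class $\mathfrak L_{\rm MJ}$ is defined by four conditions:

1. $\lambda\notin L$.
2. $V$ is finite.
3. If a context accepts a letter $a$, it accepts all of some $X\in V$ containing $a$.
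4. $\Delta(L)$ and all $\Gamma(X)$ with $X\in V$ are finitely Noetherian.

The grammar $\mathcal G_{\rm MJ}(L)$ has productions $S\to\alpha$ for maximal $\alpha\in\Delta(L)$, and $X\to\alpha$ for maximal $\alpha\in\Gamma(X)$. It also has $X\to a$ whenever $X$ is minimal among the members of $V$ containing $a\in\Sigma\cup\{\lambda\}$.

We use two lemmas of that paper. Its Lemma 1 says that the closure of a letter is prime. Its Lemma 11, which we call the *covering lemma*, says that if $L\in\mathfrak L_{\rm MJ}$ and $a_1\dots a_n\in\chi^\triangleleft$ with $n\ge1$, then there are $A_i\in V$ with $a_i\in A_i$ and $A_1\cdots A_n\subseteq\chi^\triangleleft$.

## 3 The Learning Model

A learner is an algorithm that reads an infinite enumeration of $L$, possibly with repetitions. After each example it may ask membership queries, and it then outputs a CFG. It learns *weakly* if its outputs converge to a grammar for $L$. Given a map $\mathcal G$ from languages to grammars, it *strongly learns* $\mathcal G$ if its outputs converge to a grammar isomorphic to $\mathcal G(L)$, for every $L$ in the domain of $\mathcal G$.

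Polynomial update time alone can be achieved by postponing work (Pitt, 1989). For our efficient learner we therefore also prove that every hypothesis generates the data, and we give an explicit set of sentences that suffices for convergence.

## 4 Relative Primes

Call a closed set *proper* if it contains a nonempty string and some context accepts all of it.

**Definition 1.** *Let $F$ be a finite family of proper closed sets and let $r\ge2$. The full grammar $H(F,r)$ has nonterminals $F\cup\{S\}$ and the following productions:*

- *the lexical productions $X\to a$, where $X$ is minimal among the members of $F$ containing $a\in\Sigma\cup\{\lambda\}$;*
- *all correct $X\to\alpha$ with $X\in F$, $\alpha\in F^+$ and $|\alpha|\le r$, except $X\to X$;*
- *all correct $S\to\alpha$ with $\alpha\in F^*$ and $|\alpha|\le r$.*

*The family $F$ is $r$-adequate if $H(F,r)$ generates $L$.*

The full grammar always generates a subset of $L$. Each $X\in F$ derives every $a\in X\cap(\Sigma\cup\{\lambda\})$, if necessary through a unary production to a minimal set. Consequently, enlarging $F$ never loses sentences.

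**Lemma 2.** *Let $G$ generate $L$. Suppose each right-hand side is either a sequence of at most $r$ nonterminals other than $S$, or a single letter in a production whose left-hand side is not $S$. Suppose all productions are correct under an interpretation sending $S$ to $L$ and the other nonterminals into $F\cup\{\{\lambda\}\}$. Then $F$ is $r$-adequate.*

*Proof.* In a derivation tree of $G$, a node interpreted as $\{\lambda\}$ has empty yield. Delete the subtrees at these nodes, and relabel the remaining nonterminals below the root by their interpretations. Every local tree is now a production of $H(F,r)$, a trivial step $X\to X$, or a step $X\to a$ with $a\in X\cap(\Sigma\cup\{\lambda\})$. The full grammar simulates each of these. □

The full grammar is very redundant. We reduce it using Clark's two principles, primality and maximality, but we apply them to the sets that its nonterminals actually generate.

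**Definition 2.** *Consider a nonlexical production $X\to\alpha$ with $X\ne S$ and $\ell(\alpha)=\ell(X)$. It is a loop if $X$ occurs in $\alpha$, and a factorisation otherwise. A grammar over closed sets is reduced if:*

- *all nonterminals are useful and all productions are correct;*
- *it has no factorisations;*
- *any two nonlexical productions with the same left-hand side, neither a loop, generate equal or incomparable sets.*

**Definition 3.** *A member of $F$ is $F$-composite if it has a factorisation in $H(F,r)$, and $F$-prime otherwise. The grammar $\mathcal R(F,r)$ is obtained from $H(F,r)$ in three steps.*

1. *Retain the lexical productions and the loops of $F$-primes. Among the nonlexical, non-loop productions of each nonterminal, retain those for which $\ell(\alpha)$ is nonempty and maximal. Delete all other productions.*
2. *Delete the unreachable nonterminals.*
3. *Repeatedly replace $F$-composites on right-hand sides by their factorisations, in all possible ways. Then delete the $F$-composites.*

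In the next two proofs, $\ell$ refers to $H(F,r)$. We use the following observation.

(∗) Let $X\to Y_1\dots Y_n$ be a production with $X\in F$, and suppose $\lambda\in\ell(Y_j)$ for all $j\ne i$. Then $Y_i\subseteq X$, by correctness. If $Y_i=X$, the production is a loop.

**Lemma 3.** *After step 1, every nonterminal $X$ still generates $\ell(X)$.*

*Proof.* Let $X\in F$ and $w\in\ell(X)$. We use induction on $|w|$, and then on $X$ under inclusion. We may assume that $X\to w$ is not a lexical production.

We seek a retained production $X\to Y_1\dots Y_n$ and a splitting $w=w_1\cdots w_n$ with $w_i\in\ell(Y_i)$, such that $w_i=w$ implies $Y_i\ne X$. If some non-loop production of $X$ generates $w$, a maximal one does too, and it has this property by (∗). Otherwise $X$ has no factorisation, so its loops are retained. In that case take the top step of a smallest derivation tree of $w$ from $X$.

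By (∗), for each $i$ either $|w_i|<|w|$ or $Y_i\subsetneq X$. The induction hypothesis applies to every piece. Finally, each string in $\ell(S)$ is generated through a maximal production of $S$. □

**Lemma 4.** *If $F$ is $r$-adequate, then $\mathcal R(F,r)$ is a finite reduced grammar for $L$.*

*Proof.* Every nonterminal surviving step 2 generates a string. Let $\mu(X)$ be the least length of a string in $\ell(X)$. If $Y$ occurs in a factorisation of $X$, then $\mu(Y)\le\mu(X)$. If equality holds, the other terms derive $\lambda$, so $Y\subsetneq X$ by (∗). Hence the substitutions of step 3 terminate.

An $F$-composite $X$ has no lexical production $X\to a$. Otherwise a factorisation would generate $a$, and (∗) would give a smaller member of $F$ containing $a$. Thus the retained productions of $X$ are exactly its factorisations. Substitution therefore preserves the language, which is $L$ by Lemma 3.

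Substitution also preserves correctness, the usefulness of the remaining nonterminals, and the set generated by each right-hand side. Loops remain loops. Every other nonlexical production of an $F$-prime $X$ generates a proper subset of $\ell(X)$, maximal among such productions. So the grammar is reduced. □

Clark's theorem is the special case $F=V$.

**Lemma 5.** *Let $L\in\mathfrak L_{\rm MJ}$, and let $r\ge2$ bound the lengths of the right-hand sides of $G=\mathcal G_{\rm MJ}(L)$. Then $V$ is $r$-adequate, and $\mathcal R(V,r)$ is the reachable part of $G$.*

*Proof.* The members of $V$ are proper, and $H(V,r)$ contains $G$. Let $X\in V$ be reachable in $G$.

First, no sequence $Y\beta$ with $Y\in V$ and $\beta\in V^+$ has product $X$. Otherwise $X=Y\cdot\bar\beta^{\triangleright\triangleleft}$ by Lemma 1, and primality gives $X=X\cdot\bar\beta$ or $X=Y\cdot X$. Since $X$ occurs in a maximal sequence, expanding this occurrence repeatedly gives infinitely many maximal sequences, contrary to condition 4. Hence all nonlexical right-hand sides of $X$ in $H(V,r)$ lie in $\Gamma(X)$.

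Next, $X$ derives every $w\in X$ in $G$. Again we use induction on $|w|$ and then on $X$. Unless $X\to w$ is lexical, we have $w\in\bar\alpha$ for some $\alpha\in\Gamma(X)$. For $|w|\le1$, take a smaller member of $V$ containing $w$; otherwise use the covering lemma and the preceding paragraph. We may take $\alpha$ maximal, so that its terms are reachable. When $w$ is split along $\alpha$, each piece is shorter than $w$ or belongs to a term contained in $\bar\alpha\subsetneq X$. This completes the induction. The covering lemma for $\chi=\Box$ now shows that $G$ generates $L$.

It follows that $X$ has no loops or factorisations in $H(V,r)$. Moreover, each nonlexical right-hand side $\alpha$ of $X$ or $S$ satisfies
$$\ell(\alpha)\subseteq\bar\alpha\subseteq\bar\beta=\ell(\beta)$$
for some right-hand side $\beta$ of the same nonterminal in $G$. So step 1 retains exactly the productions of $G$ for these nonterminals. □

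## 5 Canonical Grammars Based on Short Descriptions

It remains to select an adequate family canonically. Our first method orders closed sets by the lengths of the strings or contexts needed to define them.

**Definition 4.** *Fix $\theta=(j,k,r)$ with $j\ge1$, $k\ge0$ and $r\ge2$. A description is either*

- *a set $K$ of at most $j$ strings, at least one of them nonempty, denoting $K^{\triangleright\triangleleft}$; or*
- *a nonempty set $C$ of at most $k$ contexts, denoting $C^\triangleleft$.*

*Its length is the greatest length of a member. Let $F_n$ be the finite family of proper closed sets with a description of length at most $n$.*

**Definition 5.** *The class $\mathfrak L_\theta$ consists of the languages for which some $F_n$ is $r$-adequate. The least such $n$ is the depth $d$ of $L$, and $\mathcal G_\theta(L)=\mathcal R(F_d,r)$.*

Recall that a language is *substitutable* if nonempty strings that share one context share all their contexts.

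**Lemma 6.**

1. *$\mathfrak L_{(1,0,2)}$ contains $\mathfrak L_{\rm MJ}$, the regular languages, and the substitutable context-free languages.*
2. *Suppose $L$ has a CFG without useless nonterminals whose productions are correct under an interpretation with $I(S)\subseteq L$. If each $I(N)$ has the form $K^{\triangleright\triangleleft}$ or $C^\triangleleft$ with $K$ or $C$ finite, then $L\in\mathfrak L_\theta$ for some $\theta$.*

*Proof.* For part 1, it suffices to find a finite 2-adequate family of proper sets $w^{\triangleright\triangleleft}$ with $w\ne\lambda$.

Consider a production $X\to Y_1\dots Y_n$ of $\mathcal G_{\rm MJ}(L)$ with $n>2$, where $Y_i=w_i^{\triangleright\triangleleft}$. The sets $Z_i=(w_i\cdots w_n)^{\triangleright\triangleleft}$ are proper, and $Z_n=Y_n$. Replace the production by $X\to Y_1Z_2$ and $Z_i\to Y_iZ_{i+1}$ for $2\le i<n$. These are correct by Lemma 1, so Lemma 2 applies.

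A regular language has finitely many closed sets. The correct productions $(aw)^{\triangleright\triangleleft}\to a^{\triangleright\triangleleft}w^{\triangleright\triangleleft}$ and $a^{\triangleright\triangleleft}\to a$ derive each nonempty substring of a sentence from its closure.

For a substitutable language, take a Chomsky normal form grammar without useless nonterminals. The strings of $\ell(N)$ share a context, so $\ell(N)^{\triangleright\triangleleft}$ is the closure of any one of them. Add a fresh start symbol, with an empty production if needed, and apply Lemma 2.

For part 2, each $I(N)$ is nonempty and is accepted by every derivation context of $N$. It is therefore proper or equal to $\{\lambda\}$. If it is proper, it has a description for large enough $j$ and $k$: add a nonempty member to $K$, or an accepting context to $C$, if necessary. Introduce a fresh start symbol, and a preterminal interpreted as $a^{\triangleright\triangleleft}$ for each letter $a$ in use. Lemmas 1 and 2 finish the proof. □

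Part 2 covers the finite context and finite kernel properties, including the very weak forms of Kanazawa and Yoshinaka (2017).

## 6 Canonical Grammars for All Context-Free Languages

In general we start from all smallest grammars for $L$ at once, to avoid choosing among them. The closures of their nonterminals form an adequate family, but it is not clear that a learner could compare these closures. An inclusion between two of them quantifies over all contexts, and each context is tested against infinitely many strings. We therefore enlarge the grammar until its productions list exactly the inclusions that hold.

Let $s$ be the least number of nonterminals in a Chomsky normal form grammar for $L\setminus\{\lambda\}$. Form the disjoint union of all such grammars with nonterminals $\{1,\dots,s\}$ and start symbol $1$. Let $Q$ be its set of nonterminals. Add a new symbol $S$ with a unary production to each old start symbol, and add $S\to\lambda$ if $\lambda\in L$. Call the resulting set of productions $P_0$. By minimality of $s$, every nonterminal is useful.

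Let $\Omega$ be the finite set of all productions $N\to a$, $N\to\alpha$ and $S\to\alpha$, where $N\in Q$, $a\in\Sigma$, $\alpha\in Q^*$ and $|\alpha|\le2$. For $P_0\subseteq P\subseteq\Omega$, write $\ell_P$ for generation using $P$, and put $I_P(N)=\ell_P(N)^{\triangleright\triangleleft}$. Call $P$ *safe* if $\ell_P(S)=L$.

**Definition 6.** *For safe $P$, let $T_n(P)$ consist of the productions $N\to\alpha$ in $\Omega$ such that every context of length at most $n$ in $\ell_P(N)^\triangleright$ also belongs to $\ell_P(\alpha)^\triangleright$. Let $P'$ be $T_n(P)$ for the least $n$ for which this set is safe.*

**Lemma 7.** *The set $P'$ exists and contains $P$. The sequence $P_0,P_0',P_0'',\dots$ reaches a safe fixed point $P_*$. This set consists of exactly the productions in $\Omega$ that are correct under $I_{P_*}$.*

*Proof.* Let $T(P)=\bigcap_nT_n(P)$. A production $N\to\alpha$ belongs to $T(P)$ exactly when $\ell_P(\alpha)\subseteq I_P(N)$. By Lemma 1, this is equivalent to correctness under $I_P$. Hence $P\subseteq T(P)$, and $T(P)$ is safe because $I_P(S)=L$.

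The sets $T_n(P)$ decrease inside the finite set $\Omega$, so they eventually equal $T(P)$. Thus $P'$ exists, and
$$P\subseteq T(P)\subseteq P'.$$
The iteration is increasing, so it stabilises. At its fixed point, the displayed inclusions give $P_*=T(P_*)$. □

**Definition 7.** *Put $F_*=\{I_{P_*}(N)\mid N\in Q\}$ and $\mathcal G_{\rm CF}(L)=\mathcal R(F_*,2)$.*

**Theorem 1.** *For every context-free language $L$, the grammar $\mathcal G_{\rm CF}(L)$ is finite and reduced, and generates $L$. Its nonterminals other than $S$ are distinct closed sets. The same holds for $\mathcal G_\theta(L)$ when $L\in\mathfrak L_\theta$. Both constructions commute with permutations of $\Sigma$ and with reversal.*

*Proof.* Every $N\in Q$ generates a nonempty string and is useful in the safe grammar $P_*$. So the members of $F_*$ are proper. Lemmas 2 and 7 show that $F_*$ is 2-adequate. The family $F_d$ is $r$-adequate by definition. Lemma 4 applies in both cases.

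A permutation or reversal maps the smallest grammars of $L$ bijectively to those of its image. It also preserves lengths, closures and inclusions, and maps products to products, reversing their order in the case of reversal. The constructions depend on nothing else. □

## 7 Learning Algorithms

**Theorem 2.** *There is an algorithm that strongly learns $\mathcal G_{\rm CF}$ on the class of all context-free languages.*

*Proof.* Suppose first that we can decide inclusions between languages, each of which is either $L$ or given by a CFG. We can then find $s$ and $P_0$ by search, and we can test safety. We can also compute $T_n(P)$, since this requires only finitely many questions of the form $\chi\odot\ell_P(\alpha)\subseteq L$. So we can compute $P_*$.

By Lemma 7, the unary productions of $P_*$ give all inclusions among the sets $I_{P_*}(N)$, and $P_*$ determines $H(F_*,2)$. Definition 3 requires finitely many further inclusion tests. We therefore have a deterministic procedure that outputs $\mathcal G_{\rm CF}(L)$ after finitely many questions.

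After the $t$th example, the learner runs this procedure for $t$ steps. It answers each question by checking the strings of length at most $t$, using parsing and membership queries. If the procedure has not halted, it outputs a grammar listing the data. A true inclusion is always answered correctly, and a false one is answered correctly for all large $t$. Thus the simulation eventually coincides with the true finite run. □

For $\mathcal G_\theta$ no search through grammars is needed. Let $D$ be the set of examples seen so far. Let $t$ be their total size, counting $|w|+1$ for each occurrence of an example $w$. Write $\mathrm{Sub}(D)$ and $\mathrm{Con}(D)$ for the substrings and contexts occurring in $D$. Following the primal and dual tests of Yoshinaka (2012), we attach finite sets of strings and contexts to each description drawn from these:

$$\begin{aligned}
\mathrm{str}(K)&=K, & \mathrm{ctx}(K)&=K^\triangleright\cap\mathrm{Con}(D),\\
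\mathrm{str}(C)&=C^\triangleleft\cap\mathrm{Sub}(D), & \mathrm{ctx}(C)&=C.
\end{aligned}$$

Put $\mathrm{ctx}(S)=\{\Box\}$. A description $\delta$ is a *candidate* if $\mathrm{ctx}(\delta)$ is nonempty and $\mathrm{str}(\delta)$ contains a nonempty string. Every candidate denotes a proper closed set.

A production $\delta\to\delta_1\dots\delta_m$, where $\delta$ may be $S$, *passes* if
$$\mathrm{ctx}(\delta)\odot\big(\mathrm{str}(\delta_1)\cdots\mathrm{str}(\delta_m)\big)\subseteq L.$$
A lexical production $\delta\to a$ passes if $\mathrm{ctx}(\delta)\odot a\subseteq L$. Correct productions always pass. Let $\hat H_n$ consist of all passing productions over $S$ and the candidates of length at most $n$, with right-hand sides of length at most $r$.

The learner proceeds as follows.

1. Find the least $n$ for which $\hat H_n$ generates all of $D$. Singleton string descriptions show that $n$ is at most the length of the longest example.
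2. Merge candidates that derive each other by unary productions. Name each class by its first description in a fixed order that refines length. Delete productions $X\to X$. Then delete a lexical production $X\to a$ whenever there are productions $X\to Y$ and $Y\to a$.
3. Apply Definition 3, deciding inclusions between generated sets by checking only the strings in $\mathrm{Sub}(D)$. Perform the substitutions bottom-up, computing for each composite its set of expansions into primes.
4. Output $\hat H_n$ if the substitutions are cyclic, if a set of expansions has total length greater than $t$, or if the resulting grammar misses an example. Otherwise output the resulting grammar.

**Theorem 3.** *For fixed $\theta$, this learner runs in time polynomial in $t+|\Sigma|$, and its output always generates all of $D$. Let $L\in\mathfrak L_\theta$ have depth $d$, and put $M=|F_d|+|\Sigma|$. There is a set $D_L\subseteq L$ of $O(M^{2r})$ sentences such that the output is $\mathcal G_\theta(L)$ whenever $D\supseteq D_L$ and $t$ is at least the size of $\mathcal G_\theta(L)$. In particular, the learner strongly learns $\mathcal G_\theta$.*

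*Proof.* Both $\mathrm{Sub}(D)$ and $\mathrm{Con}(D)$ have $O(t^2)$ members. There are thus polynomially many candidates, productions, queries and parsing tasks. Each substitution combines at most $r$ sets of total length at most $t$. This gives the time bound. Steps 1 and 4 ensure that the output generates $D$.

Every string in a proper closed set occurs in a sentence, and so does every context accepting that set. We can therefore choose $D_L$ to exhibit the following.

- (a) For each $X\in F_d$: its first description, a nonempty string in $X$, and a context in $X^\triangleright$.
- (b) For each incorrect production $X\to Y_1\dots Y_m$ with $X\in F_d\cup\{S\}$, $Y_i\in F_d$ and $m\le r$: strings $u_i\in Y_i$ and a context $\chi\in X^\triangleright$ that rejects $u_1\cdots u_m$. For $X=S$ take $\chi=\Box$. Incorrect lexical productions are treated likewise.
- (c) If $d>0$: a sentence not generated by $H(F_{d-1},r)$.
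- (d) For each false inclusion $\ell(\alpha)\subseteq\ell(\beta)$ between right-hand sides or single nonterminals of $H(F_d,r)$: a string in the difference.

This takes $O(M^{2r})$ sentences. Now let $D\supseteq D_L$. By (a), for each $n\le d$ the candidates of length at most $n$ denote exactly the sets in $F_n$.

We claim that no incorrect production over these candidates passes. Suppose $\delta\to\delta_1\dots\delta_m$ did. Lemma 1 would give
$$\mathrm{str}(\delta_1)^{\triangleright\triangleleft}\cdots\mathrm{str}(\delta_m)^{\triangleright\triangleleft}\subseteq\mathrm{ctx}(\delta)^\triangleleft.$$
Take the witnesses in (b) for the denoted sets. For either kind of description, $u_i\in\mathrm{str}(\delta_i)^{\triangleright\triangleleft}$ and $\mathrm{ctx}(\delta)^\triangleleft\subseteq\chi^\triangleleft$. So $\chi$ accepts $u_1\cdots u_m$, a contradiction. The lexical case is the same.

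Hence $\hat H_n$ and $H(F_n,r)$ generate the same language for $n\le d$. By (c), step 1 selects $n=d$. Step 2 then produces $H(F_d,r)$, and by (d) step 3 decides every inclusion correctly.

Finally, consider a reachable composite $Y$. It is reached from $S$ or from a prime through a chain of composites. Fix that chain and the expansions of all other symbols along it. Distinct expansions of $Y$ then occur in distinct productions of $\mathcal G_\theta(L)$. Their total length is at most the size of that grammar, so step 4 outputs it. By (a), the names of the nonterminals no longer change. □

**Corollary 1.** *Suppose a class is weakly learnable from positive data alone by a learner that outputs CFGs. Then $\mathcal G_{\rm CF}$ is strongly learnable on that class from positive data alone. If the class lies in $\mathfrak L_\theta$ and the weak learner has polynomial update time, then $\mathcal G_\theta$ is strongly learnable on it from positive data with polynomial update time.*

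*Proof.* Answer membership queries according to the union of $D$ and the language of the current weak hypothesis. The answers are eventually correct. The time bound in Theorem 3 holds for any oracle language containing $D$. □

Clark and Eyraud (2007) learn the substitutable context-free languages weakly from positive data with polynomial update time. Corollary 1 therefore gives a polynomial-update strong learner for that whole class, with no condition on the number of primes.

## 8 MSI-JSI Grammars Are Not Learnable

One might hope for a learnable canonical grammar that agrees with $\mathcal G_{\rm MJ}$ wherever the latter is defined. We show that none exists. We construct languages $L_m\in\mathfrak L_{\rm MJ}$ that have one extra prime exactly when the $m$th recursively enumerable set $W_m$ is finite. The set $\{m\mid W_m\text{ is finite}\}$ is $\Sigma^0_2$-complete, so it is not the pointwise limit of a computable sequence of guesses (Soare, 1987).

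### 8.1 The Languages

Call a stage $n\ge1$ in the enumeration of $W_m$ *active* if $n=1$ or a new element appears at that stage. Fix a Turing machine $\mathcal T$ that behaves as follows on input $(m,n)$. If $n$ is inactive, it halts. Otherwise it searches for a later active stage, and halts if it finds one. Thus $\mathcal T(m,n)$ diverges for exactly one $n$ if $W_m$ is finite, and for no $n$ otherwise.

Write computation histories over an alphabet $\Xi$, with unary inputs and with alternate configurations reversed. The strings that are not halting histories form a context-free language (Hartmanis, 1967). A pushdown automaton can also detect a mismatch between two unary numbers. Hence

$$J=\{a^nd\,\gamma\,\#a^m\mid n\ge1,\ m\ge0,\ \gamma\in\Xi^*\text{ is not a halting history of }\mathcal T(m,n)\}$$

is context-free. Fix a Chomsky normal form grammar $G_J$ for $J$ whose start symbol $\mathsf Z$ occurs on no right-hand side.

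The alphabet $\Sigma$ is the disjoint union of $\Xi$, the nonterminals of $G_J$, and
$$\{a,b,c,d,e,f,g_1,g_2,p,q,\#,0,1,\mathsf A,\mathsf B,\mathsf C,\mathsf D,\mathsf P,\mathsf R\}.$$
It does not depend on $m$. Fix an injective code $\kappa$ of $\Sigma$ by binary strings of one length. Our rewriting rules are the productions of $G_J$ together with

$$\begin{array}{lll}
\mathsf Z\to\mathsf{AR}\#a^m, & \mathsf A\to\mathsf Aa\mid a, & \mathsf R\to\mathsf Rx\mid c\quad(x\in\Xi),\\
\mathsf B\to a\mathsf Bb\mid acfb, & \mathsf D\to a\mathsf Db\mid adfb, & \mathsf C\to a\mathsf Cb,\\
q\to p, & \mathsf P\to x\mathsf P\kappa(x)\quad(x\in\Sigma\setminus\{q\}). &
\end{array}$$

Let $\sigma(w)$ be the set of all strings obtained from $w$ in zero or more rewriting steps. As in a pure grammar (Maurer et al., 1980), every symbol counts as a letter. Let $L=L_m$ be the union of the sets $\sigma(z)$ over the following *axioms* $z$:

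- type I: $q\mathsf Ze$;
- type II: $q\mathsf Bg_i$, $p\mathsf Dg_i$ and $g_i\mathsf Cg_i$, for $i=1,2$;
- type III: $\mathsf P$.

A CFG for $L_m$ is computable from $m$. The last letter of a sentence determines its type. The letter $q$ occurs only initially, and only in types I and II. We have $\sigma(uv)=\sigma(u)\sigma(v)$. Since $L$ is closed under rewriting, we also have $\sigma(w)\subseteq w^{\triangleright\triangleleft}$.

The possible extra primes are the sets
$$X_n=\{qa^nc,\ pa^nc,\ pa^nd\}\qquad(n\ge1).$$
Type II sentences make these sets MSI. Type I sentences decide whether they are JSI. Type III sentences prevent unwanted primes.

### 8.2 Their Primes

**Lemma 8.** *If $w$ does not contain $q$, or if $w\in qa^*$, then $w^{\triangleright\triangleleft}=\sigma(w)$ and this set is MSI.*

*Proof.* It suffices to find a context that accepts exactly $\sigma(w)$. For $w=qa^n$, take $\Box\mathsf Bb^ng_1$.

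For $v=x_1\dots x_n$, write $\tilde v=\kappa(x_n)\cdots\kappa(x_1)$. Following the central $\mathsf P$ through a derivation shows that
$$\sigma(\mathsf P)=\bigcup_{v\in(\Sigma\setminus\{q\})^*}\sigma(v)\,\mathsf P\,\tilde v.$$
In such a sentence, the part after the last $\mathsf P$ determines $v$. So if $w$ does not contain $q$, the context $\Box\mathsf P\tilde w$ accepts exactly $\sigma(w)$. □

**Lemma 9.** *For the language $L_m$,*
$$V=\{\sigma(x)\mid x\in\Sigma\}\cup\{L\}\cup\{X_n\mid\mathcal T(m,n)\text{ diverges}\}.$$

*Proof.* By Lemma 8, each $\sigma(x)$ is MSI and is the closure of a letter. It therefore belongs to $V$.

Any closed set $X=\sigma(x)\cdot Y$ different from $\sigma(x)$ is composite. Indeed, $X=\sigma(x)\cdot Y^{\triangleright\triangleleft}$ by Lemma 1, and $Y$ contains a string shorter than every string of $X$. In particular, the sets in Lemma 8 with $|w|\ge2$ are composite.

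If $w$ has no context, its closure is not MSI. It remains to examine the prefixes $w$ of sentences that begin with $q$, where $w\notin qa^*$.

*Case 1: $w$ is a sentence.* In sentences beginning with $q$, the letters $e,g_1,g_2$ occur only at the end. So the only context of $w$ is $\Box$, and $w^{\triangleright\triangleleft}=L$ is both MSI and JSI.

To see that $L$ is prime, let $L=Y\cdot Y'$. Since $L$ contains the one-letter string $\mathsf P$, one factor contains $\lambda$, and the other is then a subset of $L$. No proper substring of $q\mathsf Ze$ is a sentence, so the latter factor contains $q\mathsf Ze$. This string has only the empty context. Hence the former factor is $\{\lambda\}$, and the latter is $L$.

*Case 2: $w$ is a proper prefix of a type II sentence and contains $\mathsf B$ or $f$.* Then $w$ has exactly two contexts, $\Box b^hg_1$ and $\Box b^hg_2$, for some $h\ge0$. The string $g_ia^h\mathsf C$ is accepted by the $i$th of these and not by the other. Neither context defines $w^{\triangleright\triangleleft}$ alone, so this set is not MSI.

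*Case 3: $w=qa^nc$ with $n\ge1$.* The contexts of $w$ are
$$\Box fb^ng_i\quad(i=1,2),\qquad \Box\gamma\#a^me\quad(\gamma\in\Xi^*).$$
Each of the first two accepts exactly $X_n$. All of the contexts accept $pa^nc$. The context indexed by $\gamma$ accepts $pa^nd$ exactly when $\gamma$ is not a halting history of $\mathcal T(m,n)$.

If the machine halts, then $w^{\triangleright\triangleleft}=\sigma(q)\cdot\{a^nc\}$, which is composite. If it diverges, then $w^{\triangleright\triangleleft}=X_n$, which is both MSI and JSI.

To see that $X_n$ is prime, let $X_n=Y\cdot Y'$. All strings of $X_n$ have the same length, so the same holds within each factor, and $|Y|\,|Y'|=3$. One factor is therefore a singleton. The three strings have no common first letter and no common last letter, so that singleton is $\{\lambda\}$.

*Case 4: none of the above.* Then $w=qy$ with $y\ne\lambda$, and $w$ is a proper prefix of type I sentences only. Its contexts are $\Box ze$ with $yz\in\sigma(\mathsf Z)$. These contain neither $p$ nor $q$, so
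$$w^{\triangleright\triangleleft}=\sigma(q)\cdot\{y'\mid y'z\in\sigma(\mathsf Z)\text{ whenever }yz\in\sigma(\mathsf Z)\}.$$
This set contains $w$ and so differs from $\sigma(q)$. It is composite. □

For $w=x_1\dots x_n$, let $[w]$ be the sequence $\sigma(x_1)\dots\sigma(x_n)$. Its product is $\sigma(w)$.

**Lemma 10.** *Every $L_m$ belongs to $\mathfrak L_{\rm MJ}$. The grammar $\mathcal G_{\rm MJ}(L_m)$ has a parse tree with a constituent in $qa^+c$ if and only if $W_m$ is finite.*

*Proof.* Condition 1 is clear. Condition 2 follows from Lemma 9, since at most one $X_n$ belongs to $V$. Condition 3 holds because $V$ contains the closure of every letter.

No member of $V$ contains $\lambda$. So only finitely many sequences have any given product, and only finitely many have a product inside a given finite set. For condition 4, it therefore suffices to find a finite *cofinal* subset in each set of sequences, that is, a subset with a member above every sequence.

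In $\Delta(L)$, the one-term sequence $L$ is cofinal. The sets $\Gamma(X_n)$ and $\Gamma(\sigma(q))$ are finite.

Let $x\ne q$. No string of $\sigma(x)$ contains $q$. Hence every member of $\Gamma(\sigma(x))$ has the form $[w]$ with $w\in\sigma(x)\setminus\{x\}$, and it lies below $[y]$ for some rule $x\to y$. No rule shortens a string, and a rule with a one-letter right-hand side produces a letter that cannot be rewritten. Thus $x\notin\sigma(y)$, so $[y]\in\Gamma(\sigma(x))$. These sequences $[y]$ are cofinal.

Finally, consider $\Gamma(L)$. Since $q$ occurs only initially, $L$ or $X_n$ can appear only as the first term of a sequence. A sequence beginning with $L$ can have no further term, by Case 1, and so is not in $\Gamma(L)$. A sequence $[w]$ lies below $[z]$ for an axiom $z$. For a sequence $X_n[w]$, Case 3 gives $w=\gamma\#a^me$ or $w=fb^ng_i$. In the first case all its strings are of type I, so it lies below $[q\mathsf Ze]$. A finite cofinal subset therefore consists of the sequences $[z]$ for axioms $z$, together with the two sequences $X_n[fb^ng_i]$ if $X_n\in V$. This proves condition 4.

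If $W_m$ is infinite, every nonterminal generates a subset of $L$ or of some $\sigma(x)$. None of these sets meets $qa^+c$.

If $W_m$ is finite, let $X_n\in V$. The product of $X_n[fb^ng_1]$ is contained in the product of no other member of the cofinal subset, so this sequence is maximal in $\Gamma(L)$. The sequence $[qa^nc]$ is maximal in $\Gamma(X_n)$, since its product contains two of the three strings. The grammar thus contains
$$S\to L,\qquad L\to X_n[fb^ng_1],\qquad X_n\to[qa^nc].$$
Together with the lexical productions $\sigma(x)\to x$, these give the required tree. □

**Theorem 4.** *Over the fixed alphabet $\Sigma$ above, no algorithm strongly learns $\mathcal G_{\rm MJ}$ on $\mathfrak L_{\rm MJ}$. This remains true if the learner is also given a CFG for the target language, and its outputs need only eventually have the same unlabelled parse trees as $\mathcal G_{\rm MJ}(L)$.*

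*Proof.* Suppose such a learner exists. Given $m$, we can compute a CFG for $L_m$, enumerate $L_m$, and answer membership queries. So we can simulate the learner.

For each hypothesis, test whether some useful nonterminal generates a string in the regular set $qa^+c$. This test is decidable and depends only on the unlabelled parse trees. By Lemma 10, its answers converge to "yes" when $W_m$ is finite and to "no" otherwise. This would decide finiteness of $W_m$ in the limit, which is impossible. □

## 9 Examples

Both examples use $\theta=(1,0,2)$.

**Example 1.** Let $L=\{a^ncb^n\mid n\ge0\}$, and put $A=\{a\}$ and $B=\{b\}$. The family $F_1=\{A,B,L\}$ is not 2-adequate. The family $F_2$ adds $\{aa\}$, $\{bb\}$, $aL$ and $Lb$, and is 2-adequate. Its full grammar is ambiguous, but all four new sets are $F_2$-composite. Reduction leaves
$$S\to L,\qquad L\to ALB\mid c,\qquad A\to a,\qquad B\to b.$$
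Thus the bound $r=2$ does not force binary branching on the canonical trees.

**Example 2.** Give the letters $a,b,c$ weights $1,-1,2$. Let $E_i$ be the set of strings of total weight $i$, and let $L=E_1$. The proper closed sets are the $E_i$, and all are both MSI and JSI.

Every $E_i$ with $i\ge1$ is prime. A decomposition $E_i=E_h\cdot E_{i-h}$ with $h\ne0,i$ would give every string of $E_i$ a prefix of weight $h$. The string $a^i$ forces $0<h<i$, and then $a^{h-1}ca^{i-h-1}$ has no such prefix. So $L\notin\mathfrak L_{\rm MJ}$.

Nevertheless, $L$ has depth 2. The family $F_1$ does not generate $aba$. To see that $F_2=\{E_{-2},\dots,E_4\}$ is 2-adequate, take a string of length at least two with weight $i\in[-2,2]$, and cut it as follows:

- if $i\in\{0,1\}$, after the first letter;
- if $i=2$, after the first nonempty prefix of nonnegative weight;
- if $i<0$, after the first nonempty prefix of nonpositive weight.

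Both parts are nonempty and have weights in $[-2,2]$, so induction gives a derivation. The canonical grammar has at most seven nonterminals besides $S$, although the language has infinitely many MSI-JSI-primes. In particular, $\mathfrak L_{\rm MJ}\subsetneq\mathfrak L_{(1,0,2)}$.

## 10 Discussion and Conclusion

The use of primes for strong learning is due to Clark (2013b), who treats substitutable languages with finitely many primes. Coste and Nicolas (2019) learn reduced grammars for local substitutable languages. Kuriyama (2026) treats substitutability relative to a finite monoid, assuming finitely many relative primes and a finite or finite-state presentation of the productions. Kuriyama also obtains a strong learner from the hypotheses of a weak one, as we do in Corollary 1. Theorems 2 and 3 need neither substitutability nor finiteness of the set of primes, but they use membership queries and have different target grammars. Clark and Fijalkow (2020) and Clark (2021) obtain strong learning in a different model, using string probabilities under structural conditions on the grammar.

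Our efficient learner builds on the weak learners of Yoshinaka (2012), Leiß (2014), and Kanazawa and Yoshinaka (2017). What it adds is convergence to one reduced grammar, independent of the presentation. Selecting categories within a bounded radius has a precedent in Muller and Schupp's (1983) treatment of context-free groups.

The results have limits. Primality is relative to the selected family, and a nonterminal may generate only part of the closed set that labels it. We claim no efficiency for Theorem 2. The sample bound in Theorem 3 counts sentences without bounding their lengths, and $F_d$ can be much larger than the final grammar.

Theorem 4 identifies the obstacle in the original construction. The prime $X_n$ is not needed to generate any sentence, but $\mathcal G_{\rm MJ}$ must include it, and no learner can settle whether it exists. A canonical grammar that stops collecting categories once they generate the language avoids this obstacle, and such a grammar is available for every context-free language.

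## References

Alexander Clark. 2013a. The syntactic concept lattice: Another algebraic theory of the context-free languages? *Journal of Logic and Computation*.

Alexander Clark. 2013b. Learning trees from strings: A strong learning algorithm for some context-free grammars. *Journal of Machine Learning Research*, 14:3537–3559.

Alexander Clark. 2015. Canonical context-free grammars and strong learning: Two approaches. In *Proceedings of the 14th Meeting on the Mathematics of Language*, pages 99–111.

Alexander Clark. 2021. Beyond Chomsky normal form: Extending strong learning algorithms for PCFGs. In *Proceedings of ICGI*, PMLR 153, pages 4–17.

Alexander Clark and Rémi Eyraud. 2007. Polynomial identification in the limit of substitutable context-free languages. *Journal of Machine Learning Research*, 8:1725–1745.

Alexander Clark and Nathanaël Fijalkow. 2020. Consistent unsupervised estimators for anchored PCFGs. *Transactions of the Association for Computational Linguistics*, 8:409–422.

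François Coste and Jacques Nicolas. 2019. Learning local substitutable context-free languages from positive examples in polynomial time and data by reduction. In *Proceedings of ICGI*, PMLR 93, pages 155–168.

E. Mark Gold. 1967. Language identification in the limit. *Information and Control*, 10:447–474.

Juris Hartmanis. 1967. Context-free languages and Turing machine computations. In *Proceedings of Symposia in Applied Mathematics*, volume 19, pages 42–51.

Makoto Kanazawa and Ryo Yoshinaka. 2017. The strong, weak, and very weak finite context and kernel properties. In *Language and Automata Theory and Applications*, LNCS 10168, pages 77–88.

Takayuki Kuriyama. 2026. Relative prime factorization and finite-state presentations under fixed finite-monoid observation. arXiv:2609.03643.

Hans Leiß. 2014. Learning context free grammars with the finite context property: A correction of A. Clark's algorithm. In *Formal Grammar*, LNCS 8612, pages 121–137.

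Hermann Maurer, Arto Salomaa, and Derick Wood. 1980. Pure grammars. *Information and Control*, 44:47–72.

David E. Muller and Paul E. Schupp. 1983. Groups, the theory of ends, and context-free languages. *Journal of Computer and System Sciences*, 26:295–310.

Leonard Pitt. 1989. Inductive inference, DFAs, and computational complexity. In *Analogical and Inductive Inference*, LNCS 397, pages 18–44.

Robert I. Soare. 1987. *Recursively Enumerable Sets and Degrees*. Springer.

Ryo Yoshinaka. 2012. Integration of the dual approaches in the distributional learning of context-free grammars. In *Language and Automata Theory and Applications*, LNCS 7183, pages 538–550.
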